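# Guaranteeing Anchor Vectors in Every Context via Properties of the Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lee and Ge observed that, once the most likely words are removed, the log partition function of a language model is nearly linear in the hidden state. Their transfer guarantee needs this "anchor vector" to be accurate in every context. In this paper, we ask when the output layer alone can ensure this, for every state that the final normalization can produce. Consider $n$ words in dimension $d$, remove the top $k$, allow error $\epsilon$, and let $\ell=\log\frac{n}{k+1}$. We show that such an anchor limits how much the distribution of the remaining words can depend on the context, and we determine the limit. For large, subexponential vocabularies, the largest possible Bhattacharyya distance between two of these distributions is $\Theta(\epsilon+\min\{(k+1)\ell^2/d,\ \ell\})$. When $(k+1)\ell=o(d)$, it equals $(1+o(1))\big(2\epsilon+\frac{(k+1)\ell^2}{2d}\big)$. The upper bounds hold for all dictionaries and biases, and Gaussian constructions attain them. Thus removing on the order of $d/\ell^2$ words is both necessary and sufficient for a nontrivial anchor that works with every encoder.

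## 1 Introduction

The logits of a language model differ from its log probabilities by the log partition function, which varies with the context. A small classifier on top of the representation has no direct access to this quantity. Wu et al. [2023] found a way around the difficulty. In several pre-trained models, the logarithm of the *bulk* partition function, which omits the top $k$ words, is close to the inner product of the hidden state with a fixed anchor vector. They used this property to bound downstream error by pre-training loss.

Their theorem assumes that the anchor is accurate on all inputs, while their experiments measure its average error on one corpus. A new prompt or a fine-tuned encoder can produce hidden states that such an experiment never sees. However, all these states pass through the same normalization layer and meet the same dictionary. This suggests the following question:

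> *Can the **dictionary alone** guarantee an anchor vector in **every** context, and how many words must be removed for it to do so?*

Such a guarantee would survive any change of data or encoder. It is trivially available if the model ignores its context, so the real question is how much dependence on the context it permits.

### 1.1 Our contributions

We call an anchor *universal* if it is accurate on the whole sphere of normalized states. The *anchor capacity* is the largest distance between two bulk predictions of a layer that has a universal anchor. Section 2 gives the definitions.

In Section 3, we prove two upper bounds on the capacity, with no assumption on the dictionary. The first says that each removed word buys at most about $\ell^2/(2d)$ nats. The second says that the capacity never exceeds about $\ell$. The same method shows that the failure probability in the partition function lemma of Arora et al. [2016] is optimal over all dictionaries.

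In Section 4, we show that a Gaussian dictionary has a universal anchor once enough words are removed, even though its full log partition function can be far from linear.

In Section 5, we combine these results. They give the order of the capacity for all $k=o(n)$, and its leading constant on both sides of the transition at $k\asymp d/\ell$. Above the transition, the constant is determined up to a factor $1+O(\epsilon)$.

### 1.2 Related works

**Concentration of partition functions:** The closest positive result is Lemma 2.1 of Arora et al. [2016], extended by Frandsen and Ge [2019]. For a random dictionary, it makes the full partition function nearly constant outside an $\exp(-\Omega(\log^2 n))$ fraction of the sphere. An encoder is free to use the exceptional states, and it does so whenever it predicts a word confidently. Mu et al. [2017] measure isotropy by the ratio of the smallest to the largest partition function on the sphere, which corresponds to our case $k=0$ with a constant anchor.

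Andreas et al. [2015] study self-normalized models. They construct one model on the hypercube whose log normalizer has large variance, and they ask for lower bounds in terms of simple properties of the target distribution. For uniform normalization on a sphere, Theorem 1 gives such a bound. It covers all dictionaries and allows words to be removed.

**Approximation and expressivity of softmax:** Rastogi and Van Durme [2015] estimate partition functions by treating the largest terms separately. Chen et al. [2026] study the space needed to approximate attention. Yang et al. [2018] and Zucchet et al. [2026] give limitations caused by a small hidden dimension. Our limitation becomes stronger as the dimension grows.

**Techniques:** Lemma 1 is a one-sided variant of greedy orthogonal selection, as in Dvoretzky and Rogers [1950]. That trimming can give estimates uniform over directions is familiar from robust statistics [Lugosi and Mendelson, 2021]. The logit scale $\sqrt{2\ell}$ at which our capacity saturates is the freezing point of the random energy model [Derrida, 1981].

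## 2 Problem setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The unit sphere in $\mathbb R^d$ is $\mathbb S^{d-1}$, and $P_E$ is the orthogonal projection onto $E$. Logarithms are natural. Throughout, $k\ge0$, $n\ge 2k+2$ and $\ell=\log\frac n{k+1}$. Asymptotic statements concern sequences of $(n,d,k)$ with $\epsilon$ fixed.

**Output layer.** Word $j\in[n]$ has an atom $v_j\in\mathbb R^d$, a bias $b_j\in\mathbb R$, and the logit
$$z_j(h)=\langle v_j,h\rangle+b_j .$$
An arbitrary encoder maps each context to a state $h\in\mathbb S^{d-1}$. This describes a network ending in RMSNorm or LayerNorm, if we ignore the numerical stabilizer and absorb the gain and shift into the dictionary. For LayerNorm, $d$ is the width minus one.

**Bulk predictions.** The partition function without its $r$ largest terms is
$$Z_r(h)=\min_{|S|\le r}\ \sum_{j\notin S}e^{z_j(h)} .$$
The bulk $B(h)$ contains all words except the top $k$, with ties broken by index. The bulk prediction is $q_h(j)=e^{z_j(h)}/Z_k(h)$ on $B(h)$, and zero elsewhere. We compare two states by the Bhattacharyya distance
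$$D(h,h')=-\log\sum_j\sqrt{q_h(j)\,q_{h'}(j)} .$$
The total variation distance between $q_h$ and $q_{h'}$ lies between $1-e^{-D}$ and $\sqrt{1-e^{-2D}}$.

**Definition 1** (Universal anchor)**.** *A pair $(v_0,b_0)\in\mathbb R^d\times\mathbb R$ is a $(k,\epsilon)$-universal anchor if*
$$|\log Z_r(h)-\langle v_0,h\rangle-b_0|\le\epsilon\qquad\text{for all }h\in\mathbb S^{d-1}\text{ and }k\le r\le 2k .$$

The range of $r$ says that the anchor remains valid when any $k$ further words are excluded. This serves all tasks with at most $k$ words of interest, which Wu et al. [2023] require to lie outside the bulk.

It also avoids an artifact. If $k+1$ nearly identical words dominate the vocabulary, then $Z_k$ is nearly log-linear, while $q_h$ jumps to whichever of them ranks last. Remark 1 treats the single cutoff $r=k$.

**Definition 2** (Anchor capacity)**.** *The capacity $\mathcal C=\mathcal C(n,d,k,\epsilon)$ is the supremum of $D(h,h')$ over all output layers with a $(k,\epsilon)$-universal anchor and all $h,h'\in\mathbb S^{d-1}$.*

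## 3 Cases when no dictionary can guarantee an anchor vector

An upper bound on $\mathcal C$ is an obstruction that two contexts can certify. If their bulk predictions are farther apart than the bound, no layer that reproduces both has a universal anchor.

### 3.1 Too few words are removed

Suppose the atoms are nearly orthogonal, with length $\sigma\sqrt d$. A state aligned with $k+1$ of them raises each of their logits to about $\sigma\sqrt{d/(k+1)}$. If this is much more than $\ell$, aligning with slightly more atoms leaves enough of them in the bulk to dominate it. Opposite states are typically at distance $\sigma^2/2$, which suggests the bound $(k+1)\ell^2/(2d)$. The next theorem shows that no choice of lengths, correlations or biases does better. Its proof is in Appendix A.

**Theorem 1.** *Let $1\le t\le k+1$ and $M\ge2$ be integers, and let $0<\eta<1$. Put*
$$m=k+t,\quad R^2=m+\frac{m-1}{M-1},\quad d'=d-1-(M+1)(m-1),\quad \Lambda=\log\frac n{t\eta}+2\epsilon .$$
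*If $d'>2R^2\Lambda$, then*
$$\mathcal C\le 2\epsilon+\log\frac1{1-\eta}+\frac{R^2\Lambda^2}{2(d'-2R^2\Lambda)}. \tag{1}$$

The bound is informative at practical sizes. Take the dimensions of GPT-2 XL, $n=50257$ and $d=1599$, with $\epsilon=0.1$.

- For $k=0$, choosing $t=1$ and $\eta=0.01$ gives $\mathcal C\le0.29$.
- For $k=10$, choosing $t=1$, $M=11$ and $\eta=0.1$ gives $\mathcal C\le1.23$.

For comparison, two distributions that put probability $0.99$ on different words are at distance more than $1.6$.

When no word is removed, we can also bound how often the anchor must fail.

**Proposition 1.** *For all $\epsilon,\xi>0$ there is $A$ with the following property. Let $k=0$ and $d\ge A\log^2 n$. Suppose an affine function is within $\epsilon$ of $\log Z_0$ at two states $\pm h$ with $D(h,-h)\ge2\epsilon+\xi$. Then its error exceeds $\epsilon$ on at least an $\exp(-A\log^2n)$ fraction of the sphere.*

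Thus, in high dimension, the exponent $\log^2n$ of Arora et al. [2016] cannot be improved by a better analysis or a better dictionary.

### 3.2 The bulk is too sensitive to the context

For large $k$, a different obstruction appears. When the atoms are very long, the bulk is dominated by the words just below the cutoff, so it changes when a few more words are excluded. The following theorem is proved in Appendix B.

**Theorem 2.** *Fix $0<\epsilon\le1/10$. If $k\ge1$, $\ell\to\infty$ and $\ell=o(d)$, then*
$$\mathcal C\le\frac{(1+o(1))\,\ell}{(5-4e^{2\epsilon})^2}.$$

## 4 Gaussian dictionaries have universal anchors

We now show that these two obstructions are essentially the only ones. Let $g_1,\dots,g_n$ be independent $N(0,I_d)$ vectors, and set
$$v_j=\mu+\sigma g_j+(-1)^j\nu e_1,\qquad b_j=0. \tag{2}$$
The mean $\mu$ is arbitrary, so the atoms may lie in a narrow cone. The main case is $\nu=0$. A positive $\nu$ only serves to use up the allowed error $\epsilon$.

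**Theorem 3.** *Fix $0<\gamma<1$ and $\nu\ge0$. Let $K=\max\{d,k+1\}$ and suppose $n/K\to\infty$. Suppose $\sigma>0$ satisfies*
$$\sigma\le(1-\gamma)\sqrt{2\log(n/K)},\qquad \sigma\sqrt{\frac d{k+1}}\le\frac{1-\gamma}2\big(\sqrt{2\ell}-\sigma\big)^2. \tag{3}$$
*Then with probability $1-o(1)$, uniformly over $h\in\mathbb S^{d-1}$ and $k\le r\le3k$,*
$$\log Z_r(h)=\langle\mu,h\rangle+\log n+\frac{\sigma^2}2+\log\cosh(\nu h_1)+o(1). \tag{4}$$
*On the same event, $D(e_1,-e_1)\ge\sigma^2/2+\log\cosh\nu-o(1)$.*

The proof is in Appendix C. For $\nu=0$, the anchor vector is the mean $\mu$.

The full partition function of the same dictionary behaves very differently. Take $\mu=0$ and $\nu=0$. With high probability, $\log Z_0(h)+\log Z_0(-h)$ is at least $\sigma\|g_1\|$ at $h=g_1/\|g_1\|$. By Markov's inequality, it is at most $6\log n$ at $h=e_1$. For an affine function this sum would be constant. So for constant $\sigma$ and $n$ polynomial in $d$, every affine approximation of $\log Z_0$ has uniform error $\Omega(\sqrt d)$. Removing $O(d/\ell^2)$ words reduces the error to $o(1)$.

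## 5 The number of removed words determines the capacity

### 5.1 Main theorem

Combining the last two sections gives our main result, proved in Appendix D.

**Theorem 4.** *Fix $0<\epsilon\le1/10$. Suppose $n/\max\{d,k+1\}\to\infty$ and $\ell=o(d)$. Then, with absolute implied constants,*
$$\mathcal C=\Theta\Big(\epsilon+\min\Big\{\frac{(k+1)\ell^2}{d},\ \ell\Big\}\Big).$$

*(a) If $(k+1)\ell/d\to0$, then*
$$\mathcal C=(1+o(1))\Big(2\epsilon+\frac{(k+1)\ell^2}{2d}\Big).$$
*This part holds for every fixed $\epsilon>0$.*

*(b) If $(k+1)\ell/d\to\infty$, then $1-o(1)\le\mathcal C/\ell\le1+O(\epsilon)+o(1)$.*

### 5.2 Interpretations

**Small $k$.** If $k+1\ll d/\ell^2$, the capacity is $2\epsilon+o(1)$. An accurate universal anchor then forces the bulk to be nearly a fixed unigram distribution. An anchor observed in a more expressive model must depend on which states its encoder visits.

**Intermediate $k$.** A capacity of $2\epsilon+\xi$, for fixed $\xi>0$, becomes available at $k+1\sim2\xi d/\ell^2$. For orientation, the leading term reaches one nat at $k\approx75$ for the dimensions of GPT-2 XL. This lies within the range of cutoffs tested by Wu et al. [2023].

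**Large $k$.** Beyond $k\asymp d/\ell$, removing more words no longer increases the order of the capacity.

**Consequence for transfer.** Suppose the teacher and student dictionaries both satisfy (4) with $\nu=0$. Form a common bulk by excluding the top $k$ words of each model and the $k$ words of interest. Then Assumptions 5 and 7 of Wu et al. [2023] hold with error $o(1)$ for all encoders. The only change is the constant $b_0$, which can be absorbed into their ReLU thresholds. Their lower bound on the bulk probability remains an assumption about the language.

**Remark 1.** *Suppose the anchor is required only at $r=k$. The proof of Theorem 1 with $t=1$ then shows that the right side of (1) bounds*
$$\tfrac12\log Z_k(h)+\tfrac12\log Z_k(h')-\log Z_k\big(\tfrac{h+h'}2\big),$$
*which equals $D(h,h')$ when $k=0$. So the first obstruction does not come from the range of cutoffs in Definition 1.*

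## 6 Conclusions, limitations and future work

A dictionary can guarantee an anchor vector for every encoder, but the guarantee limits how strongly the bulk responds to the context. Removing words relaxes this limit at a rate of $\ell^2/(2d)$ nats per word, until it saturates near $\ell$. This gives a reason for the bulk partition function to behave differently from the full one.

Our results concern uniform error on the sphere. They neither contradict nor fully explain a small mean squared error on natural text, and we do not claim that trained dictionaries are Gaussian. In the window $k\asymp d/\ell$ we determine the capacity only up to a constant factor. The exact curve in this window, and the analogue of Proposition 1 for $k>0$, remain open.

## A Proofs of Theorem 1 and Proposition 1

We repeatedly use the standard fact that a uniform unit vector $u$ in an $N$-dimensional space satisfies
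$$\mathbb E\,e^{\langle w,u\rangle}\le e^{\|w\|^2/(2N)}. \tag{5}$$

### A.1 Reduction to the midpoint

Subtracting the anchor from every logit changes no prediction. We may therefore assume that
$$e^{-\epsilon}\le Z_{2k}\le Z_k\le e^\epsilon\quad\text{on }\mathbb S^{d-1}. \tag{6}$$
Fix two states $h,h'$, and define
$$c=\frac{h+h'}2,\qquad \alpha_j=z_j(c),\qquad S=[n]\setminus\big(B(h)\cap B(h')\big),\qquad W=\sum_{j\notin S}e^{\alpha_j}.$$
Then $|S|\le2k$, and
$$D(h,h')=\tfrac12\log Z_k(h)+\tfrac12\log Z_k(h')-\log W\le\epsilon-\log W. \tag{7}$$
It remains to bound $W$ from below.

Let $H$ be a $(d-1)$-dimensional subspace orthogonal to $c$, and let $\rho=\sqrt{1-\|c\|^2}$. For each unit vector $u\in H$, the point $c+\rho u$ is a state. Its logits are
$$\zeta_j(u)=\alpha_j+\langle w_j,u\rangle,\qquad w_j=\rho P_Hv_j .$$
If at most $2k$ of these exceed a level $\tau$, then
$$\sum_{j\notin S}\min\{e^{\zeta_j(u)},e^\tau\}\ge Z_{2k}(c+\rho u)\ge e^{-\epsilon}. \tag{8}$$
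Indeed, capping preserves the order of the terms and leaves the $n-2k$ smallest unchanged.

### A.2 Proof of Theorem 1

We need two lemmas, proved in Appendix E. The first says that if no state promotes many words at once, then all atoms are short outside a few directions.

**Lemma 1.** *Let $m\ge1$ and $M\ge2$ be integers. Let $(x_j)$ be finitely many vectors in a Euclidean space of dimension at least $M(m-1)+2$. Suppose no unit vector $u$ has $\langle x_j,u\rangle\ge1$ for $m$ different indices $j$. Then some subspace $E$ of codimension at most $M(m-1)$ satisfies*
$$\|P_Ex_j\|^2\le R^2:=m+\frac{m-1}{M-1}\qquad\text{for all }j .$$

The second says that a short atom contributes little more on the sphere than at its center.

**Lemma 2.** *Let $u$ be a uniform unit vector in $E$. Let $\kappa,\Lambda>0$ satisfy $2\kappa\Lambda<1$, and suppose $\|P_Ew\|^2\le\kappa\,(\dim E)\,(\tau-\alpha)_+^2$. Then*
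$$\mathbb E\min\{e^{\alpha+\langle w,u\rangle},e^\tau\}\le e^{\alpha+G}+e^{\tau-\Lambda},\qquad G=\frac{\kappa\Lambda^2}{2(1-2\kappa\Lambda)} .$$

*Proof of Theorem 1.* Since $n\ge2t$, we have $\Lambda>\log2$. Hence the integer $d'$ is at least $2$, and $\dim H\ge m+1$.

Put $\tau=\epsilon-\log t$. No state has $m$ logits that are at least $\tau$. Otherwise its bulk would contain $t$ such words and, since $n>m$, one more word. This would give $Z_k>te^\tau=e^\epsilon$. As $m-1\le2k$, inequality (8) holds for all unit $u\in H$.

Let $J=\{j:\alpha_j\ge\tau\}$. If $|J|\ge m$, a unit vector in $H$ orthogonal to $m$ of the corresponding $w_j$ would contradict the previous paragraph. So $|J|\le m-1$. Let $H'$ be the orthogonal complement of $\{w_j:j\in J\}$ in $H$. Its dimension is at least $d'+M(m-1)$.

The vectors $x_j=P_{H'}w_j/(\tau-\alpha_j)$, for $j\notin J$, satisfy the hypothesis of Lemma 1 in $H'$. We obtain $E\subseteq H'$ with $\dim E\ge d'$ and
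$$\|P_Ew_j\|\le R\,(\tau-\alpha_j)_+\qquad\text{for all }j\in[n].$$
Average (8) over unit vectors of $E$, and apply Lemma 2 with $\kappa=R^2/d'$. This gives
$$e^{-\epsilon}\le e^GW+ne^{\tau-\Lambda}=e^GW+\eta e^{-\epsilon}.$$
Thus $W\ge(1-\eta)e^{-\epsilon-G}$, and (7) yields (1). □

For Remark 1, take $t=1$ and let $S$ be the top $k$ words at $c$, so that $W=Z_k(c)$. At most $k$ logits reach $\tau$ at any state. Hence (8) holds with $Z_k$ in place of $Z_{2k}$, and the rest is unchanged.

### A.3 Proof of Proposition 1

Subtract the affine function from all logits. Let $\delta$ be the fraction of the sphere on which $|\log Z_0|>\epsilon$. Set
$$\eta=\frac{1-e^{-\xi/2}}2,\qquad \Lambda=\log\frac n\eta+2\epsilon,\qquad \frac1\kappa=\frac{3\Lambda^2}{2\xi}+2\Lambda,\qquad x=\frac1{\sqrt{\kappa d}} .$$
Then $G=\xi/3$ in Lemma 2. Let $X$ be a coordinate of a uniform state, and suppose for contradiction that $\delta<\min\{\eta,\Pr[X>x]\}$.

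Each logit exceeds $\epsilon$ with probability at most $\delta$. Therefore $b_j\le\epsilon$ and $x\|v_j\|\le\epsilon-b_j$ for every $j$. Lemma 2 now applies with $E=\mathbb R^d$ and $\tau=\epsilon$. Outside the exceptional set no logit exceeds $\tau$, so
$$(1-\delta)e^{-\epsilon}\le e^{\xi/3}Z_0(0)+\eta e^{-\epsilon}.$$
Since $1-\delta-\eta\ge e^{-\xi/2}$, we get $D(h,-h)\le\epsilon-\log Z_0(0)\le2\epsilon+5\xi/6$, a contradiction.

Finally, $dx^2=1/\kappa=O_{\epsilon,\xi}(\log^2n)$, so $x\le1/2$ when $A$ is large. The standard cap estimate $\Pr[X>x]\ge\exp(-O(1+dx^2))$, valid for $0\le x\le1/2$, finishes the proof. □

## B Proof of Theorem 2

We use the notation of Section A.1 and the following lemma, proved in Appendix E.

**Lemma 3.** *Let $X$ be a coordinate of a uniform unit vector in $\mathbb R^N$, and let $Q(x)=\Pr[X>x]$. If $\ell\to\infty$ and $\ell=o(N)$, there is $\lambda_0=(1+o(1))\sqrt{2\ell N}$ such that*
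$$Q(x-y)\le e^{\lambda_0y}\big(Q(x)+e^{-\ell}\big)\qquad\text{for all }x\in\mathbb R,\ y\ge0 .$$

*Proof of Theorem 2.* Put $\delta=e^{2\epsilon}-1<1/4$, and define $\tau$ by $e^\tau=\delta e^{-\epsilon}/k$. By (6), the words of ranks $k+1,\dots,2k$ have total weight at most $e^\epsilon-e^{-\epsilon}=ke^\tau$. So at most $2k-1$ logits exceed $\tau$ at any state. For a uniform unit vector $u\in H$, this and (8) give
$$\sum_j\Pr[\zeta_j(u)>\tau]\le2k-1,\qquad \sum_{j\notin S}\mathbb E\min\{1,e^{\zeta_j(u)-\tau}\}\ge\frac k\delta. \tag{9}$$

Apply Lemma 3 with $N=d-1$. Call word $j$ *long* if $\|w_j\|\ge\lambda_0/(1-4\delta)$. For a long word, write $\lambda=\|w_j\|$ and $x=(\tau-\alpha_j)/\lambda$. Then
$$\mathbb E\min\{1,e^{\zeta_j-\tau}\}=\int_0^\infty\lambda e^{-\lambda y}Q(x-y)\,dy\le\frac{\lambda}{\lambda-\lambda_0}\big(Q(x)+e^{-\ell}\big)\le\frac{\Pr[\zeta_j>\tau]+e^{-\ell}}{4\delta}.$$
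Since $ne^{-\ell}=k+1$, the long words contribute at most $3k/(4\delta)$ to the second sum in (9).

By (5), every other word contributes at most $e^{\alpha_j-\tau+G'}$, where
$$G'=\frac{\lambda_0^2}{2N(1-4\delta)^2}=\frac{(1+o(1))\,\ell}{(5-4e^{2\epsilon})^2}.$$
Therefore $We^{G'-\tau}\ge k/(4\delta)$, which means $W\ge e^{-\epsilon-G'}/4$. By (7), $D(h,h')\le G'+2\epsilon+\log4$. The last two terms are $o(\ell)$. □

## C Proof of Theorem 3

We use the relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005, Theorem 5.1], combined with Sauer's lemma, in the following form. Draw $N\ge d+1$ independent points from a law $P$ on $\mathbb R^d$. With probability at least $1-\delta$, for every open halfspace $U$, the number of points in $U$ differs from $NP(U)$ by at most
$$\sqrt{NP(U)\Delta_0}+\Delta_0,\qquad\text{where }\ \Delta_0=4(d+1)\log\frac{2eN}{d+1}+4\log\frac8\delta .$$

*Proof.* We may take $\mu=0$. Let $\Phi$ be the standard normal distribution function. For a large absolute constant $C_0$, put
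$$\omega=\log\frac nK,\qquad \Delta=C_0K\omega,\qquad T=\sqrt{2\log\frac n\Delta},\qquad \bar Z=ne^{\sigma^2/2}.$$
Then $T\sim\sqrt{2\omega}\to\infty$, and (3) gives $\sigma\le(1-\gamma/2)T$ eventually. In particular,
$$\Delta e^{\sigma T}=\bar Z\,e^{-(T-\sigma)^2/2}=o(\bar Z). \tag{10}$$

Write $x_j=\langle g_j,h\rangle$. Apply the inequality above with $\delta=e^{-\omega}$ to the set $J$ of even indices and to the set $J$ of odd indices. With probability $1-o(1)$, for both sets, all states $h$ and all $y\in\mathbb R$,
$$\Big|\#\{j\in J:x_j>y\}-|J|\,\Phi(-y)\Big|\le\sqrt{n\Phi(-y)\Delta}+\Delta. \tag{11}$$

**The capped sum.** Let
$$\phi(x)=e^{\sigma\min\{x,T\}}=\int_{-\infty}^T\sigma e^{\sigma y}\,\mathbf 1\{x>y\}\,dy .$$
Its standard Gaussian mean lies between $e^{\sigma^2/2}\Phi(T-\sigma)$ and $e^{\sigma^2/2}$, so it is $(1-o(1))e^{\sigma^2/2}$. Integrating (11) and using the Cauchy–Schwarz inequality and (10), we get
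$$\Big|\sum_{j\in J}\phi(x_j)-|J|\,\mathbb E\phi\Big|\le\sqrt{\bar Z\Delta e^{\sigma T}}+\Delta e^{\sigma T}=o(\bar Z).$$
Hence, uniformly in $h$,
$$\sum_je^{(-1)^j\nu h_1}\phi(x_j)=\big(\cosh(\nu h_1)+o(1)\big)\bar Z. \tag{12}$$
Each term in (12) is at most $e^{z_j(h)}$ and at most $e^{\nu+\sigma T}$. By (10), deleting any $3k\le3\Delta$ terms costs $o(\bar Z)$. This proves the lower bound in (4).

**The words above the cap.** Since $n\Phi(-T)\le\Delta$, inequality (11) shows that at most $6\Delta$ of the $x_j$ exceed $T$. Let $x_{(r)}$ be the $r$-th largest $x_j$, and put $t_r=\sqrt{2\log(\omega n/r)}$.

For a set $I$ of size $r$, Gaussian concentration gives
$$\Pr\Big[\Big\|\sum_{j\in I}g_j\Big\|>\sqrt{rd}+rt_r\Big]\le e^{-rt_r^2/2}.$$
A union bound over all nonempty $I$ costs at most $\sum_{r\ge1}(e/\omega)^r=o(1)$. So with probability $1-o(1)$, we have $x_{(r)}\le\sqrt{d/r}+t_r$ for all $r$ and $h$. This gives
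$$\frac{e^{\sigma x_{(r)}}}{\bar Z}\le\frac\omega r\exp\Big(\sigma\sqrt{\frac dr}-\frac{(t_r-\sigma)^2}2\Big). \tag{13}$$

For $k+1\le r\le6\Delta$, we eventually have $t_r\ge T$, and hence $t_r-\sigma\ge\gamma t_r/2\ge2$. On this range $\sqrt r\,(t_r-\sigma)^2$ is nondecreasing. Indeed, the derivative of its logarithm with respect to $\log r$ is
$$\frac12-\frac2{t_r(t_r-\sigma)}\ge0 .$$
Also $t_{k+1}\ge\sqrt{2\ell}\ge\sigma$. The second condition in (3) therefore implies $\sigma\sqrt{d/r}\le\frac{1-\gamma}2(t_r-\sigma)^2$ on the whole range. With $\theta=\gamma^3/4$, inequality (13) yields
$$\frac1{\bar Z}\sum_{k<r\le6\Delta}e^{\sigma x_{(r)}}\le\sum_{r\le6\Delta}\frac\omega r\Big(\frac rn\Big)^\theta\le\frac\omega\theta\big(6C_0\omega e^{-\omega}\big)^\theta=o(1).$$

To bound $Z_k(h)$ from above, delete the $k$ words with the largest $x_j$. The remaining words with $x_j\le T$ contribute at most the sum in (12). Those with $x_j>T$ contribute $e^\nu o(\bar Z)$. This proves (4).

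Finally, $z_j(e_1)+z_j(-e_1)=0$ for every $j$. So $e^{-D(e_1,-e_1)}\le n/\sqrt{Z_k(e_1)Z_k(-e_1)}$, and the last claim follows from (4). □

## D Proof of the main theorem

Let $\beta=(k+1)\ell/d$. The hypotheses imply $\ell\to\infty$.

**Lower bounds.** Let $s_\beta\in(0,1)$ be the solution of $s=\sqrt{\beta/2}\,(1-s)^2$. Fix $\gamma\in(0,1)$, and choose $\sigma$ and $\nu$ in (2) by
$$\sigma=(1-\gamma)s_\beta\sqrt{2\ell},\qquad \log\cosh\nu=2(1-\gamma)\epsilon .$$
We check (3) with $\gamma/2$ in place of $\gamma$. The second condition holds because
$$\sigma\sqrt{\frac d{k+1}}=(1-\gamma)\,\ell\,(1-s_\beta)^2\le\frac{1-\gamma}2\big(\sqrt{2\ell}-\sigma\big)^2 .$$
For the first condition there are two cases. If $\beta\ell\le1$, then $\sigma^2\le\beta\ell\le1$. Otherwise $d/(k+1)<\ell^2$, so $\log(n/K)\ge\ell-2\log\ell$. In both cases the condition holds eventually.

By Theorem 3, the pair $v_0=\mu$, $b_0=\log n+\sigma^2/2+(1-\gamma)\epsilon$ is a $(k,\epsilon)$-universal anchor with high probability. Using the last claim of that theorem and letting $\gamma\to0$, we obtain
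$$\mathcal C\ge(1-o(1))\big(2\epsilon+s_\beta^2\,\ell\big).$$
Now $s_\beta$ increases with $\beta$, and $s_\beta^2=\frac\beta2(1-s_\beta)^4$. So $s_\beta^2\sim\beta/2$ as $\beta\to0$, and $s_\beta\to1$ as $\beta\to\infty$. Since $s_2=(3-\sqrt5)/2$, we also have $s_\beta^2\ge\frac17\min\{\beta/2,1\}$ for all $\beta$. This proves all three lower bounds.

**Upper bounds.** For (a), fix $M$ and apply Theorem 1 with $t=1+\lfloor k/M\rfloor$ and $\eta=1/\ell$. Then
$$R^2\le\frac{M+1}{M-1}(k+1),\qquad \Lambda\sim\ell,\qquad d'-2R^2\Lambda\sim d .$$
Letting $M\to\infty$ proves (a). Part (b) follows from Theorem 2.

For the general bound, first suppose $\beta\le1/20$. Take $M=2$, $t=k+1$ and $\eta=1/\ell$. Then $R^2\le4(k+1)$, and eventually $d'-2R^2\Lambda\ge d/2$. Theorem 1 gives $\mathcal C=O(\epsilon+\beta\ell)$. If instead $\beta>1/20$, then $k\ge1$ eventually because $\ell=o(d)$. Theorem 2 then gives $\mathcal C=O(\ell)$. □

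## E Detailed proofs of auxiliary lemmas

*Proof of Lemma 1.* We maintain a subspace $V$ and vectors $y_1,\dots,y_M\in V$ whose sum is zero. Initially $V=\{0\}$. While some $x_j$ has distance at least $R$ from $V$, do the following.

1. Let $e$ be the unit vector along $P_{V^\perp}x_j$.
2. Choose $a$ with $\langle x_j,y_a\rangle\ge0$, which is possible because the sum is zero. Assign $j$ to $a$.
3. Add $e/R$ to $y_a$, and subtract $e/((M-1)R)$ from each other $y_b$.
4. Replace $V$ by the span of $V$ and $x_j$.

After this round, $\langle x_j,y_a\rangle\ge1$. Later updates are orthogonal to $x_j$, so this inequality persists. No index is selected twice.

Suppose some $a$ receives $m$ indices, and consider the first time this happens. Every other $b$ then has at most $m-1$ indices. The directions $e$ are orthonormal, so
$$\|y_a\|^2\le\frac1{R^2}\Big(m+\frac{(M-1)(m-1)}{(M-1)^2}\Big)=1 .$$
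At this time $\dim V\le M(m-1)+1$, so we can add a vector of $V^\perp$ to $y_a$ to make it a unit vector. That unit vector contradicts the hypothesis.

Hence the process stops within $M(m-1)$ rounds, and $E=V^\perp$ has the required properties. □

*Proof of Lemma 2.* Let $L=2\Lambda/(1+\sqrt{1-2\kappa\Lambda})$. Then $L-\kappa L^2/2=\Lambda$ and $\kappa L^2/2\le G$. Write $Y=\tau-\alpha$ and $\zeta=\alpha+\langle w,u\rangle$.

If $Y\le L$, then (5) gives $\mathbb E\,e^\zeta\le e^{\alpha+\kappa L^2/2}\le e^{\alpha+G}$.

If $Y>L$, put $\theta=L/Y\in(0,1)$. We have $\min\{e^\zeta,e^\tau\}\le e^{\tau+\theta(\zeta-\tau)}$. By (5), the mean of the right side is at most
$$e^{\tau-\theta Y+\kappa\theta^2Y^2/2}=e^{\tau-L+\kappa L^2/2}=e^{\tau-\Lambda}.\qquad\square$$

*Proof of Lemma 3.* The density $f$ of $X$ is proportional to $(1-x^2)^{(N-3)/2}$ on $(-1,1)$. Put
$$x_0=\sqrt{2\ell/N},\qquad x_1=x_0+N^{-1/2},\qquad \lambda_1=\frac{Nx_1}{1-x_1^2},\qquad \lambda_0=\frac{\lambda_1}{1-e^{-\lambda_1/\sqrt N}} .$$
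Then $x_1\to0$ and $\lambda_0\sim\lambda_1\sim\sqrt{2\ell N}$. By (5) and Markov's inequality, $Q(x_0)\le e^{-\ell}$.

On $(-1,x_1]$ we have $(\log f)'\ge-\lambda_1$. So for $-1<x\le x_0$,
$$Q(x)\ge f(x)\int_0^{N^{-1/2}}e^{-\lambda_1y}\,dy=\frac{f(x)}{\lambda_0}.$$
Thus $\tilde Q(x)=Q(\min\{x,x_0\})$ has a $\lambda_0$-Lipschitz logarithm on $\mathbb R$. Since $Q\le\tilde Q\le Q+e^{-\ell}$, we conclude that
$$Q(x-y)\le\tilde Q(x-y)\le e^{\lambda_0y}\tilde Q(x)\le e^{\lambda_0y}\big(Q(x)+e^{-\ell}\big).\qquad\square$$
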